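# Programming a heavy-tailed neural network with weak inputs: low-activity computation at the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a form of the edge-of-chaos hypothesis for the fully connected network of $N$ binary neurons with unit threshold and frozen Cauchy weights. The gain $\lambda$ is critical at $1$. The network is controlled by inputs of amplitude $\delta\le 1/2$, chosen with knowledge of the weights. We find an explicit window $1-\delta<\lambda<1+3\delta+O(\delta^2)$ and treat bounded gains at distance at least of order $\delta$ from its ends. Inside the window, with high probability, static inputs make a single network run every two-input Boolean network of up to $\delta^3N/\ln^{40}N$ bits. From a prepared initial state the run is exact, lasts forever, and activates a vanishing fraction of the neurons. Outside the window, not even time-dependent inputs can sustain activity between $\delta^{-2}\ln^2N$ and $c\delta^{40}N$ neurons. At fixed gain, vanishing inputs can therefore program large low-activity computations only at the critical point, where any amplitude $N^{-\beta}$ with $0<\beta<1/3$ suffices. Gaussian networks have no such window. We make no claim about computation at high activity.

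---

Neuronal avalanches suggest that cortical circuits operate close to a phase transition [1]. A popular explanation goes back to Langton's experiments with cellular automata [2]: signals fade in the ordered phase and are swamped in the chaotic one, so general computation should be possible only in between. For random neural networks the evidence comes from simulations and from mean-field calculations of proxies such as input separation, dynamic range and memory lifetime [3–5]. The hypothesis has been disputed even in its original setting [6].

Kuśmierz, Ogawa and Toyoizumi [7] showed that a dense network of threshold neurons has a continuous transition with scale-free avalanches if its weights are Cauchy distributed. They also suggested that contextual input could bring otherwise ineffective synapses into a computation. Later work on heavy-tailed networks has addressed mean-field dynamics, stability and avalanche statistics [8–11]. Here we ask what contextual input can make the network compute, and how strong that input has to be.

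The closest rigorous result we know is due to Williams *et al.* [12]. They proved that biases alone let a sufficiently wide random recurrent network approximate a smooth dynamical system for a finite time. As in results on pruning [13], the proof selects a subnetwork and silences the rest. It needs very large widths, and criticality plays no role in it. Related ideas are the control of dynamical phases by baseline input [14] and the formation of logic gates by strengthening selected synapses of a random network [15]. In our setting the synapses are fixed, and the input is too weak to override most of the strong ones.

We consider the model of Ref. [7], with the threshold scaled to one and an input $b$ added:

$$
s_i(t+1)=\mathbf 1\Big\{\sum_{j=1}^N J_{ij}s_j(t)+b_i>1\Big\},\qquad |b_i|\le\delta\le\tfrac12 . \tag{1}
$$

The weights are independent symmetric Cauchy variables of width $g/N$. The gain $\lambda=g/\pi$ is the mean number of superthreshold synapses per neuron, and the transition of Ref. [7] is at $\lambda=1$. We write $\ell=\ln N$. Both $\lambda$ and $\delta$ may depend on $N$, and "with high probability" (w.h.p.) refers to the draw of $J$ as $N\to\infty$.

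A *program on $w$ bits* is a map $f:\{0,1\}^w\to\{0,1\}^w$ in which each output bit depends on at most two input bits. A static input $b$ *runs $f$ with period $P$* if there are distinct readout neurons $o_1,\dots,o_w$ such that, for each $x\in\{0,1\}^w$, some initial state gives

$$
\big(s_{o_1}(kP),\dots,s_{o_w}(kP)\big)=f^k(x)\qquad\text{for all }k\ge0 . \tag{2}
$$

A branching heuristic indicates when this should be possible. The input can move the branching ratio between $\lambda_-=\lambda/(1+\delta)$ and $\lambda_+=\lambda/(1-\delta)$. A signal therefore has on average $\lambda_+$ ways to continue. Each neuron on its route also launches an avalanche of branching ratio $\lambda_-$, which the input cannot stop. This avalanche dies out with probability $q(\lambda_-)$, where $q(x)$ is the smallest solution of $q=e^{-x(1-q)}$. The growth rate of safe routes is thus

$$
\Lambda=\lambda_+\,q(\lambda_-). \tag{3}
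$$

The function $xq(x)$ increases up to $x=1$ and decreases afterwards. Hence $\Lambda>1$ exactly when

$$
1-\delta<\lambda<(1+\delta)\gamma^*=1+3\delta+O(\delta^2), \tag{4}
$$

where $\gamma^*>1$ solves $\gamma^*e^{-\gamma^*}=\gamma e^{-\gamma}$ with $\gamma=(1-\delta)/(1+\delta)$. Our first result says that the network is universal inside this window.

**Theorem 1.** *Fix $\eta>0$, and suppose that $\Lambda\ge1+\eta\delta$ and $\delta^3N\ge\ell^{40}$. Then w.h.p. the following holds simultaneously for all programs $f$ on $w\le\delta^3N\ell^{-40}$ bits. Some input $b\in\{-\delta,\delta\}^N$ runs $f$ with period at most $\ell^{15}/\delta$, and at most $w\ell^{18}/\delta^2=o(N)$ neurons ever fire.*

*The initial value of each neuron depends on at most two bits of $x$. The conclusions persist under arbitrary additional time-dependent inputs smaller than $c\delta$, where $c=c(\eta)>0$.*

For fixed $\delta$, the size of the programs is optimal up to logarithms. Outside the window, activity either nearly dies out or becomes large, whatever the controller does.

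**Theorem 2.** *Fix $\eta>0$, and suppose that $\Lambda\le1-\eta\delta$ and $\lambda\le1/\eta$. Put $T=2\ell^4/\delta^3$. There is $c=c(\eta)>0$ such that w.h.p. the following holds for every initial state and every time-dependent input with $|b_i(t)|\le\delta$. If at least $\ell^2/\delta^2$ neurons are active at a time $t_0\ge T$, then more than $c\delta^{40}N$ neurons are active at some time within $T$ of $t_0$.*

Running the identity program on $w$ bits from $x=(1,\dots,1)$ activates $w$ neurons infinitely often. Take $w=\lceil\ell^2/\delta^2\rceil$ and $\delta\ge N^{-1/50}$. The activity used in Theorem 1 is then far below the level in Theorem 2. Both ends of (4) are therefore sharp for low-activity computation in this range of $\delta$. For vanishing inputs the window closes on the critical point.

**Corollary.** *Let $\lambda$ be fixed.*

*(a) If $\lambda=1$ and $0<\beta<1/3$, then w.h.p. inputs of amplitude $N^{-\beta}$ run every program on at most $N^{1-3\beta}\ell^{-40}$ bits with $o(N)$ active neurons.*

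*(b) If $\lambda\ne1$, there are $\delta,\varepsilon>0$ such that w.h.p. no input of amplitude at most $\delta$ runs even the identity on $\lceil\ell^3\rceil$ bits with at most $\varepsilon N$ neurons active at each time.*

Part (a) holds because $\Lambda\ge1+\delta$ at $\lambda=1$. Part (b) holds because $\Lambda\to\lambda q(\lambda)<1$ as $\delta\to0$.

The power $\delta^3$ reflects the avalanche exponents. Up to logarithms, a wire has length $1/\delta$ and sheds avalanches of total size $1/\delta^2$. These hit one of $w$ other wires with probability about $w/(\delta^3N)$. The proof in the Supplementary Material grows logic gates out of avalanches and bounds the crosstalk through all $N^2$ synapses. It then connects the gates in a way that does not require exact wire lengths.

For Gaussian weights of variance $g^2/N$, the picture is different at every fixed $g$. Once the activity falls below a certain positive fraction of $N$, it dies out under any input allowed in (1). There is no window, in line with the discontinuous transition found in Ref. [7].

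Several questions remain open. The scale $N^{-1/3}$ is the width of the critical window of a random directed graph [16], but we have not proved that smaller inputs fail. We have not excluded programs that run on a highly active background. We prove that suitable inputs exist, not that they can be learned. Finally, the powers of $\ell$, and the power $\delta^{40}$, are not optimized, so the results are asymptotic.

---

# Supplementary Material

Section I treats Gaussian weights, Secs. II–IV prove Theorem 1, and Sec. V proves Theorem 2.

The edge $j\to i$ has weight $J_{ij}$, so row $i$ holds the inputs of neuron $i$. The constants $c,C>0$ depend only on $\eta$, and $N$ is large. For bounded $\lambda$, a Cauchy weight $J$ has density at most $\lambda/(Nx^2)$ and satisfies

$$
\Pr(J>x)\le\frac{\lambda}{Nx},\qquad N\Pr(J>x)=\frac\lambda x+O(N^{-2})\ \ (x\ge\tfrac14),\qquad \mathbb E\min(|J|,2)\le\frac{C\ell}{N}. \tag{S.1}
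$$

We also use

$$
xq(x)\le\sqrt{q(x)},\qquad |q(x)-q(y)|\le2|x-y|. \tag{S.2}
$$

For $x>1$, the first bound follows from $x=-\ln q/(1-q)$ and $-\ln q\le(1-q)/\sqrt q$. The second then follows from $q'=-q(1-q)/(1-xq)$.

## I. LOW ACTIVITY DIES OUT IN THE GAUSSIAN NETWORK

Let $J_{ij}\sim\mathcal N(0,g^2/N)$ with $g$ fixed. A given set of $a$ neurons sends more than $1/2$ to a given neuron with probability at most $e^{-N/(8g^2a)}$. The probability that some set of $a$ neurons does so for at least $a/2$ targets is at most $(eN/a)^{2a}e^{-N/(16g^2)}$. For small $\varepsilon=\varepsilon(g)$, the sum over $a\le\varepsilon N$ tends to zero. Hence w.h.p. any activity below $\varepsilon N$ at least halves at each step.

## II. THE NETWORK CONTAINS A NEARLY CRITICAL CLOSED SUBNETWORK

Until the end of Sec. IV we assume the hypotheses of Theorem 1. By (S.2), $\Lambda>1$ gives $\sqrt{q(\lambda_-)}>(1-\delta)/(1+\delta)$. Therefore $q(\lambda_-)\ge\max(1/9,1-4\delta)$ and $1/2\le\lambda\le9/2$.

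Let $\kappa=c_0\delta$, where $c_0=c_0(\eta)$ is small, and put $\vartheta=1+\delta-\kappa$. We call a weight

- *usable* if it exceeds $1-\delta+\kappa$;
- *hard* if it exceeds $\vartheta$;
- *soft* if it is usable but not hard.

Let $p_{\rm u}$ and $p_{\rm h}$ be the probabilities of being usable and hard. The first step is a version of the duality between supercritical and subcritical random graphs, based on the usual exploration of a random directed graph [17].

**Lemma 1.** *There is a random set $\mathcal T$ of $N_1$ neurons such that w.h.p.*

$$
N-N_1\le C\delta N,\qquad N_1p_{\rm h}\le1-c\delta,\qquad 1+c\delta\le N_1p_{\rm u}\le1+C\delta. \tag{S.3}
$$

*Given $\mathcal T$, the weights $J_{ij}$ with $j\in\mathcal T$ are independent. They have their original law if $i\in\mathcal T$, and are conditioned not to be hard if $i\notin\mathcal T$.*

*Proof.* Put $\nu=-N\ln(1-p_{\rm h})=\lambda_-+O(\kappa)$ and $q=q(\nu)$. For small $c_0$ we have $Np_{\rm u}q\ge1+\eta\delta/2$. Let $x_0=1-q+\kappa\le C\delta$, and choose $\sigma$ so that

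$$
\psi(x)=1-x-(1-\sigma)e^{-\nu x}
$$

vanishes at $x_0$. The function $1-x-e^{-\nu x}$ vanishes at $1-q$, has slope $\nu q-1\le0$ there, and has second derivative at most $-c$ on $[0,1]$. Hence $c\delta^2\le\sigma<1$. Since $\psi$ is concave and $\psi(0)=\sigma$,

$$
\psi\ge c\delta^2\ \text{ on }[0,x_0-\kappa/2],\qquad \psi(x_0+\kappa/2)\le-c\delta^2 .
$$

Mark $\lceil\sigma N\rceil$ neurons. Examine the marked neurons one at a time, and mark every unmarked neuron that has a hard edge into the one examined. When all marked neurons have been examined, let $\mathcal T$ be the unmarked set. The stated conditional law is immediate.

If the process stops, continue it with fictitious independent rows. The number marked after $u$ examinations is then $\lceil\sigma N\rceil$ plus a binomial variable, and has mean $u+N\psi(u/N)+O(1)$. By Chernoff's bound, w.h.p. it is within $\ell\sqrt{\delta N}=o(\delta^2N)$ of this mean for all $u\le(x_0+\kappa/2)N$. The process therefore stops with $q-3\kappa/2\le N_1/N\le q-\kappa/2$. Since $\nu q\le1$ and $N(p_{\rm u}-p_{\rm h})\le C\delta$, this gives (S.3). ∎

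## III. AVALANCHES SUPPLY MANY WELL-CONNECTED HUBS

Fix $\mathcal T$ satisfying (S.3). Set $\rho=\delta\ell^{-4}$ and $\zeta=\ell^{-2}/2$. Rounding down to integers, set

$$
V=\delta N\ell^{-10},\quad n=\delta^3N\ell^{-36},\quad B=\ell^2/\delta,\quad H=\ell^{12}/\delta,\quad K=\ell^{25}/\delta^2. \tag{S.4}
$$

Up to rounding, $n\ge\ell^4$, $nK=V/\ell$ and $nKH=N\ell$.

### A. The exploration

We grow a forest in $\mathcal T$ by accumulating input one column at a time, as in threshold constructions for epidemics and bootstrap percolation [18, 19].

Initially $nB$ neurons are declared *found*; they are the roots. Each step *opens* a found neuron $j$ that has not yet been opened. The step is designated beforehand as a *growth* step or a *closing* step. Let $\Sigma_i$ be the sum of the positive parts of $J_{ij'}$ over all opened $j'$, including $j$. An unfound $i\in\mathcal T$ is found, as a child of $j$, in two cases.

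- It is a *regular* child if $J_{ij}$ is usable (in a growth step) or hard (in a closing step).
- Otherwise, it is a *stray* child if $\Sigma_i>\vartheta$, or if an independent coin with success probability $\rho/N$ succeeds.

The coin serves only to bound the probability of the second case from below. All our choices use only the forest and the marks "regular" and "stray". We abort if more than $V$ neurons are found.

Listed in the order of opening, the entries of a row form an i.i.d. sequence $J_1,J_2,\dots$, and the rows are independent. We need three estimates for one row.

First, for $\kappa\le\mu\le1$,

$$
\Pr\Big(\sum_{u\le V}|J_u|\,\mathbf 1\{|J_u|<\mu\ell^{-2}\}>\mu/4\Big)\le e^{-c\ell^2}. \tag{S.5}
$$

This is Chernoff's bound, since the mean is at most $CV\ell/N=o(\kappa)$.

Second, let $D_u$ be the event that $\Sigma$ first exceeds $\vartheta$ at step $u\le V$. For $u'<u$,

$$
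\Pr(D_u,\ J_{u'}\ge\zeta)\le C\ell^5/N^2. \tag{S.6}
$$

Indeed, given the other entries, $J_{u'}$ must lie in an interval of length at most $\min(|J_u|,2)$, on which its density is at most $C\ell^4/N$.

Third,

$$
\Pr(D_u,\ J_u\le\vartheta)\le CV\ell^5/N^2\le C\rho/(\ell N). \tag{S.7}
$$

To see this, let $\Sigma'$ be the sum before step $u$. If $\Sigma'\le1/2$, then $J_u\in(\vartheta-\Sigma',\vartheta]$. This case contributes at most $C\,\mathbb E\min(\Sigma',1)/N\le CV\ell/N^2$. If $\Sigma'>1/2$, then by (S.5) some earlier entry is at least $\zeta$, except with probability $e^{-c\ell^2}$. We then sum (S.6) over $u'$.

A row remains unfound for $V$ steps with probability $1-o(1)$. So, given the past, an unfound row becomes stray at the next step with probability between $\rho/(2N)$ and $2\rho/N$.

Call a forest edge *free* if it is hard or leads to a stray child. All other forest edges are soft. By (S.3), the forest can be coupled inside a Galton–Watson forest in which each vertex has $N_1$ independent slots, each empty, free or soft, with

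$$
\text{mean number of free children}\le1-c\delta,\qquad\text{mean number of children}\le1+C\delta. \tag{S.8}
$$

In this dominating forest, let $\tau$ count a vertex and its descendants along free edges. Then

$$
\mathbb E\tau\le C/\delta,\qquad \mathbb Ee^{c\delta^2\tau}\le e^{C\delta}. \tag{S.9}
$$

For the second bound, write the mean number of free children as at most $1-y$ with $y=c\delta$, and use $e^{y^2/2}e^{(1-y)y}\le1+y$ in the generating-function recursion.

### B. Spines and crowns

In a growth step, call a regular child *eligible* if it is among the first $N_1-V$ unfound neurons. The numbers of eligible children are i.i.d. binomial, with mean $m\in[1+c\delta,1+C\delta]$. The corresponding branching process $Z_r$, started from one vertex, satisfies

$$
\mathbb EZ_r=m^r,\qquad \operatorname{Var}Z_r\le Cm^{2r}/\delta,\qquad \Pr(Z_r>0)\le C\delta\ \ (r\ge1/\delta). \tag{S.10}
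$$

The last bound holds because $Q_r=\Pr(Z_r>0)$ is nonincreasing and obeys $Q_{r+1}\le mQ_r-cQ_r^2$. Thus $1/Q_r$ grows linearly as long as $Q_r\ge C\delta$.

Let $h=\lceil\log_m\ell^3\rceil$, so that $1/\delta\le h\le C(\ln\ell)/\delta$. By (S.10), $\mathbb E[Z_h;Z_h<B]\le C\ell^2\le m^h/2$. The Cauchy–Schwarz inequality then gives $\Pr(Z_h\ge B)\ge c\delta$.

A *stage* starts from $B$ unopened vertices and grows their eligible descendants for $h$ generations, leaving the last generation unopened. With probability $1-e^{-c\ell^2}$, one starting vertex has at least $B$ descendants in that generation. We use $B$ of them to start the next stage.

Divide the roots into $n$ groups of $B$ and proceed in three rounds.

1. Run $\lceil3H/h\rceil+1$ stages for every group. The final $B$ vertices of a group share their ancestors at depths $0,\dots,3H$. This path is the *spine*, and its last vertex is the *output*.
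2. Grow the final $B$ vertices of every group for the least number of generations that makes the expected number of opened vertices at least $2K$. By (S.10) and Chebyshev's inequality, at least $K$ are opened with probability $1-C\ell^{-2}$. In that case we select $K$ of them as the *crown* and call the group a *hub*. Crown vertices have depth at most $4H$.
3. Apply closing steps until every found neuron has been opened.

The expected number of growth steps is at most $Cn(\ell^{17}/\delta^2+K)\le CnK$. By (S.8), the expected number of found but unopened neurons after round 2 is at most $nB+C\delta nK$. Closing steps create only free edges, so by (S.9) the expected total number found is at most $CnK\le CV/\ell$.

Thus w.h.p. we do not abort, every stage succeeds, and there are at least $0.9n$ hubs. Let $\mathcal F$ be the set of found neurons. By construction,

$$
\sum_{j\in\mathcal F}\max(J_{ij},0)\le\vartheta\qquad(i\in\mathcal T\setminus\mathcal F). \tag{S.11}
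$$

### C. Shadows, margins and leaks

For $i\in\mathcal F$, let $\tau_i$ count $i$ and its descendants along free edges. The *line* of $x$ is the forest path from its root to $x$. The *shadow* of $x$ is the set reachable from this line along free edges, including the line itself.

Each $i\in\mathcal F$ has a *margin* $\mu_i\in[\kappa,1/2]$:

- $\mu_i=\kappa$ if its parent edge is soft;
- $\mu_i=\min(J-1+\delta,1/2)$ if it is regular and its parent edge is hard with weight $J$;
- $\mu_i=1/2$ if it is stray or a root.

An edge $j\to i$ inside $\mathcal F$ that is not a forest edge is a *leak* if $|J_{ij}|\ge\mu_i\ell^{-2}$.

Condition on the marked forest and on the parent weights of the regular vertices. This is an intersection of events that each involve one row, so the rows remain independent. A given edge into $i$ is then a leak with probability at most

$$
p_i=\begin{cases}4\lambda\ell^2/(\mu_iN),& i\text{ regular or a root},\\ 1/V,& i\text{ stray}.\end{cases} \tag{S.12}
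$$

Indeed, entries that come after the step at which $i$ was found are unconditioned. For regular $i$, the earlier entries are conditioned on an event of probability at least $1/2$. For stray $i$, the conditioning event has probability at least $\rho/(4N)$. By (S.6), a given earlier entry is then at least $\zeta$ with probability at most $C\ell^5/(N\rho)+C\ell^2/N=o(1/V)$, where the second term accounts for the coin. The size of a negative entry does not affect the exploration, so negative leaks add at most $C\ell^2/N$.

**Lemma 2.** *W.h.p. the following hold.*

*(a) Every vertex of depth at most $4H$ has a shadow of size at most $CH/\delta$.*

*(b) Along the line of every crown vertex, $\sum_i1/\mu_i\le C\ell H$.*

*(c) $\sum_{i\in\mathcal F}p_i\tau_i\le1/2$.*

*(d) For every neuron $i$ and every $\mu\in[\kappa,1/2]$, the weights $J_{ij}$ with $j\in\mathcal F$ and $|J_{ij}|<\mu\ell^{-2}$ have total modulus at most $\mu/2$.*

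*Proof.* (a) The dominating forest has at most $Ne^{C\delta H}$ such lines in expectation. Given a line, the size of its shadow is dominated by a sum of $4H+1$ independent copies of $\tau$. By (S.9), this sum exceeds $y$ with probability at most $e^{C\delta H-c\delta^2y}$. Take $y$ to be a large multiple of $H/\delta$.

(b) Given the marked forest, the weights on such a line are i.i.d. and conditioned to be usable. The variables $\kappa/\mu_i$ lie in $[0,1]$ and have mean at most $C\delta\ell$. Apply Chernoff's bound to each of the at most $N$ lines.

(c) Each step adds at most $C\ell^3/N+2\rho/V$ to $\sum_ip_i$ in expectation. Including the roots, $\mathbb E\sum_ip_i\le C\rho$. Given the history up to the finding of $i$, including its parent weight, $\tau_i$ has mean at most $C/\delta$. The sum in (c) therefore has mean at most $C\ell^{-4}$.

(d) Apply (S.5) to all rows and all dyadic values in $[\kappa,1]$, and round $\mu$ up to such a value. The bound (S.5) also holds for rows outside $\mathcal T$. ∎

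### D. Links between hubs

The *positive targets* of a hub are its spine vertices at depths $1,\dots,H$. Its *negative targets* are the spine vertices at depths $H+1,\dots,2H$ whose parent weight is at most $4$. By Chernoff's bound, w.h.p. every hub has at least $H/2$ negative targets.

A *positive link* is an edge of weight at least $2$ from a crown vertex to a positive target. A *negative link* is an edge of weight at most $-4$ from a crown vertex to a negative target. The crown vertex is the *source* of the link.

All spines were found before any crown vertex was opened. The possible links are therefore present independently, each with probability between $c/N$ and $C/N$.

Let $k=\lfloor n/100\rfloor$. Two given sets of $k$ hubs have no link of a given sign from the first to the second with probability at most $\exp(-ck^2KH/N)\le e^{-cn\ell}$. A union bound shows that w.h.p.

$$
\text{any }k\text{ hubs send a link of each sign to any }k\text{ other hubs}. \tag{S.13}
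$$

A hub sends at most $C\ell$ links on average, so w.h.p. no hub sends more than $\ell^2$.

Call a hub *tangled* if the source of one of its links lies in the shadow of its output, or in the shadow of the source of another of its links. By Lemma 2(a), this has probability at most $C\ell^2(H/\delta)/K=o(1)$.

We now condition on the links and no longer count them as leaks. The rows are still independent. The bound (S.12) still holds, because each affected entry was unconditioned and is now either a link or conditioned on an event of probability at least $1/2$.

### E. Most hubs cause no harmful crosstalk

For a hub $A$, let $S_A$ consist of its spine and the lines of the sources of its links. Let $S=\bigcup_AS_A$. By Lemma 2(b),

$$
\sum_{i\in S}p_i\le Cn\ell^2\cdot\ell^2\cdot\ell H/N\le C\delta^2\ell^{-19}. \tag{S.14}
$$

By Lemma 2(a), at most $C\ell^{14}/\delta^2$ vertices are reachable from $S_A$ along free edges.

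Let $\mathcal E_A$ be the set reachable from $S_A$ along free edges and leaks. Each of its vertices is reached by a path whose leaks enter distinct rows. Sum over paths with $r$ leaks, using the independence of the rows and Lemma 2(c). This gives

$$
\mathbb E|\mathcal E_A|\le\frac{C\ell^{14}}{\delta^2}\sum_{r\ge0}\Big(\sum_ip_i\tau_i\Big)^r\le\frac{C\ell^{14}}{\delta^2}. \tag{S.15}
$$

Suppose there is a leak from $\mathcal E_A$ into $S$, and take a shortest path from $S_A$ that ends with such a leak. Its leaks again enter distinct rows. The same sum, together with (S.14), bounds the probability of this event by $C\ell^{-5}$.

It remains to protect the neurons outside $\mathcal T$. No hard edge reaches them from $\mathcal T$, but several smaller weights could add up. Let $\mathcal E$ be the union of those sets $\mathcal E_A$ whose size is at most $\ell^{15}/\delta^2$. Then $|\mathcal E|\le\delta N\ell^{-21}$. Call $j\in\mathcal E$ *dangerous* if some $i\notin\mathcal T$ has

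$$
J_{ij}\ge\zeta\qquad\text{and}\qquad\sum_{j'\in\mathcal E}\max(J_{ij'},0)>\vartheta .
$$

By Lemma 1, these weights are independent of $\mathcal E$, and each is at most $\vartheta$. Fix $i$ and $j$, and let $\Sigma'$ be the sum over $j'\ne j$. Given $\Sigma'$, the event has probability at most $C\Sigma'/N$ if $\Sigma'\le1/2$, and at most $C\ell^2/N$ otherwise. By (S.1), its probability is at most $C\ell^3|\mathcal E|/N^2$.

There are at most $C\delta N$ choices of $i$, so $j$ is dangerous with probability at most $C\delta^2\ell^{-18}$. Each of the sets $\mathcal E_A$ forming $\mathcal E$ therefore contains a dangerous neuron with probability at most $C\ell^{-3}$.

Call a hub $A$ *good* if

- it is not tangled;
- $|\mathcal E_A|\le\ell^{15}/\delta^2$;
- no leak leads from $\mathcal E_A$ into $S$;
- $\mathcal E_A$ contains no dangerous neuron.

Each condition fails with probability $o(1)$. By Markov's inequality, w.h.p. there are at least $n/2\ge50k$ good hubs.

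## IV. GOOD HUBS CAN RUN EVERY PROGRAM

The rest of the proof of Theorem 1 is deterministic, so it applies to all programs at once.

### A. A good hub is a logic gate

Choose a set $\mathcal U$ of good hubs and some links between them. Assume that each hub in $\mathcal U$ receives exactly one chosen positive link and at most one chosen negative link. Let $O$ consist of the spines of these hubs and the lines of the sources of the chosen links. Set $b_i=\delta$ on $O$ and $b_i=-\delta$ elsewhere.

Let $\bar O$ be the set reachable from $O$ along free edges, and let $\mathcal E_{\mathcal U}=\bigcup_{A\in\mathcal U}\mathcal E_A$. Call a state *confined* if all its active neurons lie in $\mathcal E_{\mathcal U}$ and all its active neurons in $S$ lie in $\bar O$.

**Lemma 3.** *The successor of a confined state is confined. A neuron of $O$ fires if and only if both of the following held in the confined state:*

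- *its parent, or the source of a chosen positive link into it, was active;*
- *no source of a chosen negative link into it was active.*

*This remains true under additional inputs smaller than $\kappa/2$.*

*Proof.* Let $i\notin\mathcal T$. If $i$ has an active input of weight at least $\zeta$, its total input is at most $\vartheta$, because no active neuron is dangerous. Otherwise its input is at most $1/4$ by Lemma 2(d). A neuron of $\mathcal T\setminus\mathcal F$ receives at most $\vartheta$ by (S.11). Since $\vartheta-\delta=1-\kappa$, all these neurons stay silent.

The source of an unchosen link lies in $S\setminus\bar O$, because different hubs lie in different trees and good hubs are not tangled. It is therefore silent. Moreover, no leak from an active neuron enters $S$ or $\mathcal F\setminus\mathcal E_{\mathcal U}$. By Lemma 2(d), a neuron $i$ in either of these sets receives the input from its parent and from chosen links, up to an error of at most $\mu_i/2$.

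Let $i$ lie in $S\setminus\bar O$ or in $\mathcal F\setminus\mathcal E_{\mathcal U}$. No chosen link enters $i$, and its parent can be active only if the parent edge is soft. Its input is thus at most $\vartheta+\kappa/2$, and it stays silent. This proves confinement.

Finally let $i\in O$, whose effective threshold is $1-\delta\ge1/2$.

- If neither its parent nor a positive source is active, it receives at most $1/4$.
- If a negative source is active, it receives at most $4-4+1/4$.
- In the remaining cases it receives at least $1-\delta+\mu_i/2$.

Every comparison above has slack at least $\kappa/2$. ∎

Start from a state supported on $O$ in which each spine is silent upstream of its chosen positive target. By Lemma 3, the output of each hub in $\mathcal U$ computes

$$
z(t)=x(t-d)\wedge\neg y(t-d'). \tag{S.16}
$$

Here $x$ and $y$ are the outputs of the hubs that send it the chosen positive and negative links, and $d,d'\in[H,4H]$ are fixed delays. A hub without a chosen negative link is a relay.

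### B. Any circuit of bounded degree can be routed

A *circuit* is a directed graph of gates (S.16). Each gate has one positive input wire, at most one negative input wire, and at most two output wires. The next lemma adapts the embedding method of Friedman and Pippenger [20] to signed directed links. It uses the roll-back step described in Ref. [21] and credited there to Johannsen.

**Lemma 4.** *Suppose that $n'\ge30k$ hubs satisfy (S.13), and let $r=\lceil\log_2k\rceil$. Every circuit with at most $k/(4r+5)$ gates can be laid out as follows. Gates become distinct hubs, and wires become internally disjoint paths of $2r+3$ links that avoid the other gates. All links are positive except the last link of each negative wire.*

*Proof.* Give each hub three *ports*: for outgoing positive links, incoming positive links, and incoming negative links. For a set $X$ of ports, let $[X]$ be the set of their hubs, and let $\Gamma(X)$ be the set of hubs at the other ends of their links. If $|X|\ge3k$, then $X$ contains $k$ ports of one kind, so (S.13) gives

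$$
|\Gamma(X)|>n'-2k. \tag{S.17}
$$

Take a largest $X_0$ with $|X_0|\le9k$ and $|\Gamma(X_0)\setminus[X_0]|\le2|X_0|$. By (S.17), $|X_0|<3k$. Discard the hubs in $[X_0]$ and their ports. By maximality, every set $X$ of at most $6k$ remaining ports has $|\Gamma(X)\setminus[X_0]|\ge2|X|$.

We maintain a set $U$ of at most $9k$ occupied hubs, each *owned* by a port $p$ to whose set $\Gamma(\{p\})$ it belongs. Let $d(p)\le2$ be the number of hubs owned by $p$. We keep the invariant

$$
\sigma(X):=|\Gamma(X)\setminus([X_0]\cup U)|-\sum_{p\in X}(2-d(p))\ge0\qquad(|X|\le6k). \tag{S.18}
$$

It holds when $U$ is empty. Releasing an occupied hub preserves it, since the hub is returned to the neighborhood of its owner.

We claim that any port $p$ with $d(p)<2$ can acquire a new hub. Call $X$ *tight* if $|X|\le6k$ and $\sigma(X)=0$. By (S.17), tight sets have fewer than $3k$ ports. Since $\sigma$ is submodular, a union of two tight sets is tight. The union $X$ of all tight sets that avoid $p$ is therefore tight.

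From $\sigma(X\cup\{p\})\ge0$ we obtain an available hub in $\Gamma(\{p\})\setminus\Gamma(X)$. Give it to $p$. This leaves $\sigma$ unchanged on sets containing $p$ and on tight sets avoiding $p$. It lowers $\sigma$ by at most one on all other sets. The claim follows.

First obtain one hub for each gate, using a different incoming negative port as the owner each time. These acquisitions only reserve the hubs, and their links are not used.

To lay a wire, acquire one hub from the outgoing port of its first gate, and grow from that hub a complete binary out-tree of depth $r$. Acquire one hub from the appropriate incoming port of the second gate, and grow into that hub a complete binary in-tree of depth $r$ along positive links.

Each tree has at least $k$ leaves and fewer than $4k$ hubs. By (S.13), a positive link leads from a leaf of the first tree to a leaf of the second. Keep the resulting path and release the rest of both trees. No port is asked for more than two hubs at once, and at most $4r+5$ hubs per gate are kept. Hence $|U|\le9k$ throughout. ∎

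### C. Unequal delays do not affect the computation

After routing, every wire has a fixed delay in $[D,4D]$, where $D=(2r+3)H$. We describe a circuit that works for all such delays.

A ring of two relays filled with ones supplies the constant $1$. With it, (S.16) gives NOT, AND and OR. Binary trees of relays give arbitrary fan-out. All feedforward parts below have depth $O(\ell)$, so their delays are at most $D_1=C\ell D$.

Bits are stored in the standard hazard-free latch [22], with data $v$, enable signal $e$ and output $y$:

$$
y=(e\wedge v)\vee(\neg e\wedge y)\vee(v\wedge y). \tag{S.19}
$$

Each occurrence on the right is evaluated at its own fixed lag in $[1,D_1]$. Suppose that $e=1$ on $(t_0,t_1]$ and $e=0$ on $(t_1,t_2]$, with $t_1-t_0\ge2D_1$. Suppose also that $v=\xi$ on $(t_0,t_1+D_1]$. Then $y=\xi$ on $(t_0+D_1,t_2]$, by induction on time:

- Up to $t_1$, the right side is $\xi\vee(\xi\wedge y)=\xi$.
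- During the next $D_1$ steps, all lagged values of $v$ and $y$ equal $\xi$. This forces the value $\xi$ whatever $e$ is.
- Afterwards all lagged values of $e$ vanish, and a constant $y$ is reproduced whatever $v$ is.

The clock is a ring of relays through two gates $\chi$ and $\chi'$. The arc from $\chi$ to $\chi'$ has $\lceil10D_1/D\rceil$ wires, and hence a delay $\Delta\ge10D_1$. The return arc has $40$ times as many wires, so the total delay $P$ is at least $11\Delta$. Initially, the $2\Delta$ ring neurons just upstream of the output of $\chi$ are active.

Modulo $P$, the signals $e_1=\chi\wedge\neg\chi'$ and $e_2=\chi'\wedge\neg\chi$ are then pulses on $(0,\Delta]$ and $(2\Delta,3\Delta]$, with each endpoint delayed by at most $D_1$. These pulses alternate, and every pulse and every gap lasts at least $9D_1$.

Use two latches for each bit $a$. The first has enable $e_1$, and its data is $f_a$ applied to the second latches. The second has enable $e_2$, and its data is the output of the first. The readout neurons are the outputs of the second latches.

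Initialize all wires outside the clock ring at their stationary values for $\chi=\chi'=0$, with the first latches holding $0$ and the second latches holding $x$. Each of these values depends on at most two bits of $x$. By the latch property, each period replaces the stored word by its image under $f$. This is Eq. (2).

The circuit has $O(w+\ell)$ gates, and $(w+\ell)\ell=o(k)$. Lemma 4 therefore applies to the good hubs. The period is at most $C\ell^2H\le\ell^{15}/\delta$. At most $Cw\ell^2$ hubs are used, so by Lemma 3 at most $Cw\ell^{17}/\delta^2\le w\ell^{18}/\delta^2$ neurons ever fire. Lemma 3 also gives the tolerance to additional inputs. Theorem 1 is proved. ∎

## V. LOW ACTIVITY CANNOT BE SUSTAINED OUTSIDE THE WINDOW

We now assume the hypotheses of Theorem 2 and introduce fresh notation. Let $\kappa=c_0\delta$. Call an edge *adequate* if its weight exceeds $1-\delta-\kappa$, and *forcing* if its weight exceeds $1+\delta+\kappa$. Put

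$$
\lambda_1=\frac{\lambda}{1-\delta-\kappa},\qquad \bar q=q\Big(\frac{(1-\kappa)\lambda}{1+\delta+\kappa}\Big).
$$

By (S.2), we can choose small $c_0$ and $z=c_1\delta^2$ so that

$$
\lambda_1\bar q\,e^{2\sqrt z}\le1-\eta\delta/4. \tag{S.20}
$$

Let $\varepsilon=c_2\delta^{40}$, where $c_2$ is small and chosen last. We may assume $\varepsilon N\ge\ell^2/\delta^2$, since otherwise there is nothing to prove.

For an integer *scale* $1\le a\le\varepsilon N$, put $L=\ln(N/a)$ and $M=L/\delta$. By the choice of $c_2$, the quantity $L$ exceeds any prescribed constant. Since $\delta^{-35}\le e^{7L/8}$,

$$
M^{35}e^{-L}\le e^{-L/9}. \tag{S.21}
$$

At scale $a$, call an edge *visible* if its weight has modulus at least $M^{-8}$. A set $U$ *crowds* a neuron if it sends that neuron at least two visible edges.

### A. Weak and coincident inputs are rare

**Lemma 5.** *W.h.p. the following hold at every scale $a$.*

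*(a) For every set of at most $2a$ neurons, fewer than $aM^{-6}$ neurons receive from it, through invisible edges, a total input of modulus greater than $\kappa$.*

*(b) Every set of size $u\in[a,7aM^3]$ crowds fewer than $2u$ neurons.*

*Proof.* (a) By symmetry and the density bound,

$$
\mathbb E\exp\big(M^8J\,\mathbf 1\{|J|<M^{-8}\}\big)\le1+CM^8/N .
$$

For a given set, a given neuron is therefore exceptional with probability at most $2\exp(-\kappa M^8+CaM^8/N)\le e^{-cLM^7}$. Let $y=\lceil aM^{-6}\rceil$. There are at most $e^{3aL}\le e^{3yLM^6}$ sets, and at most $e^{2yM}$ choices of $y$ neurons. The failure probability is thus at most $e^{-yLM^6}\le e^{-aL}$.

(b) By (S.21), the failure probability for a given $u$ is at most

$$
\binom Nu\binom N{2u}\Big(\frac{CuM^8}{N}\Big)^{4u}\le\big(CM^{35}e^{-L}\big)^u\le e^{-uL/10}.
$$

Since $e^{-L}=a/N$, both bounds sum to $o(1)$. ∎

### B. Nearly closed sets do not exist

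Call a set $U$ of size $u\in[a,7aM^3]$ *nearly closed at scale $a$* if there is a set $X$, with $|X|\le2uM^{-2}$, that has the following property. Let $Q$ be the set of neurons outside $X$ crowded by $U$, and let $R=X\cup Q$. Then

- every neuron of $U\setminus R$ receives an adequate edge from $U$;
- every forcing edge from $U\setminus R$ ends in $U\cup R$.

A direct first moment over $U$ would overcount the optional side branches and miss the boundary $\Lambda=1$. We count the ancestries of sparse subsets of $U$ instead.

**Lemma 6.** *For given $a$ and $u$, the probability that some nearly closed set of size $u$ crowds fewer than $2u$ neurons is at most $C\delta^{-1}e^{-c\delta^2u}$.*

*Proof.* Suppose that $U$ is such a set. For each neuron of $Q$, fix two neurons of $U$ that send it visible edges, and call them *helpers*. For each neuron of $U\setminus R$, fix a parent in $U$ that sends it an adequate edge.

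Take any $Y\subseteq U\setminus R$ that contains all helpers outside $R$. Let $I$ consist of $Y$ and its iterated parents, where each chain is stopped before it enters $R$. Then $X,Q,I$ are disjoint, $Y\subseteq I$, $|I|\le u$ and $|Q|<2u$. With $G=X\cup Q\cup I$, the following three events occur.

1. Every neuron of $Q$ receives two visible edges from $G$.
2. There is a map $I\to G$ that assigns to each neuron the source of an adequate edge into it, and whose image contains $I\setminus Y$.
3. At most $u$ neurons can be reached from $I$ by forcing paths that stay outside $G$ after their first vertex.

Event 3 holds because such paths remain in $U\setminus R$.

Put $\omega=z^{-2}(1+z)^3$. Let $W$ be the sum of $z^{|Y|}\omega^{|Q|}$ over all quadruples $(X,Q,I,Y)$ that obey the stated size, inclusion and disjointness conditions and satisfy events 1–3. If $U$ exists, summing over the choices of $Y$ gives

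$$
W\ge\omega^{|Q|}z^{2|Q|}(1+z)^{u-|X|-3|Q|}\ge(1+z)^{u/2}. \tag{S.22}
$$

Now fix a quadruple, and write $k=|I|$, $y=|Y|$ and $s=|G|\le4u$. Events 1–3 depend on disjoint sets of rows, so they are independent.

Event 1 has probability at most $\varrho^{|Q|}$, where $\varrho=(CuM^8/N)^2$.

For event 2, choose a distinct preimage for each element of $I\setminus Y$, and map the other $y$ elements of $I$ arbitrarily. The probability is at most $(k!/y!)\,s^y(\lambda_1/N)^k$.

For event 3, explore forcing edges from $I$. Until more than $u$ neurons have been reached, the exploration dominates a branching process with $k$ ancestors and binomial offspring with $N-5u$ trials. A binomial generating function is at most the Poisson one with the same mean. Since $5u\le\kappa N/2$ by (S.21), the probability of event 3 is at most $\bar q^{\,k}$.

There are at most $N^k/k!$ choices of $I$, and

$$
\sum_y\binom ky\frac{(zs)^y}{y!}\le\sum_y\frac{(zs^2)^y}{(y!)^2}\le e^{2\sqrt z\,s}.
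$$

Consequently

$$
\mathbb EW\le\Big(\sum_{|X|\le2uM^{-2}}e^{2\sqrt z|X|}\Big)\exp\big(N\omega\varrho\,e^{2\sqrt z}\big)\sum_{k\ge0}\big(\lambda_1\bar q\,e^{2\sqrt z}\big)^k. \tag{S.23}
$$

The first factor is at most $\exp(CuLM^{-2})=\exp(Cu\delta^2/L)$. By (S.21), the exponent in the second factor is at most $Cu\delta^{-4}M^{19}e^{-L}\le Cu\delta^2/L$. By (S.20), the last factor is at most $C/\delta$. Since $L$ is large and $z=c_1\delta^2$, Markov's inequality and (S.22) prove the lemma. ∎

Sum this bound over $u\ge a\ge\ell^2/\delta^2$ and use Lemma 5(b). We conclude that w.h.p. there is no nearly closed set at any scale $a\ge\ell^2/\delta^2$.

### C. Sustained low activity would create a nearly closed set

Let $A_t$ be the active set of a trajectory under any inputs bounded by $\delta$. Suppose that $|A_{t_0}|\ge\ell^2/\delta^2$, and that $|A_t|\le\varepsilon N$ whenever $|t-t_0|\le T$.

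Start at $t_0$. Whenever some time within distance $(\ell/\delta)^3+2$ has more than twice the current activity, move to that time. After at most $\log_2N$ moves we reach a time $t_1$, with $a=|A_{t_1}|\ge\ell^2/\delta^2$, such that

$$
|A_t|\le2a\qquad(|t-t_1|\le M^3+2).
$$

All times involved lie within $T$ of $t_0$.

Let $U_r$ be the union of the sets $A_t$ over $|t-t_1|\le r$. For $r\le M^3+1$ we have $a\le|U_r|\le7aM^3$. Hence some $r\le M^3$ satisfies $|U_{r+1}|\le(1+M^{-2})|U_r|$, since otherwise the size would reach $ae^{M/2}$.

Put $U=U_{r+1}$. Let $X$ consist of $U\setminus U_r$ together with the exceptional neurons of Lemma 5(a) for the sets $A_t$ with $|t-t_1|\le r+1$. Then $|X|\le2|U|M^{-2}$. Define $R$ as in Sec. V B.

Let $i\in U\setminus R$. Then $i\in A_t$ for some $t$ with $|t-t_1|\le r$, so its input from $A_{t-1}\subseteq U$ exceeds $1-\delta$. Invisible edges contribute at most $\kappa$, and there is at most one visible edge. That edge therefore exists and is adequate.

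Now let $i\to i'$ be a forcing edge with $i'\notin R$. It is the only visible edge from $A_t$ to $i'$, so $i'$ receives more than $1+\delta$. Thus $i'\in A_{t+1}\subseteq U$.

So $U$ is nearly closed at scale $a$, which w.h.p. is impossible. The excluded events depend only on $J$, so the conclusion holds for all initial states and all inputs simultaneously. Theorem 2 is proved. ∎
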